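\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Finite Bellman contractions of nearly optimal size\\ for Banach-valued rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Kosorok proved that the distributional Bellman operator contracts the Wasserstein distance when rewards lie in a separable Banach space. They showed separately, without a rate, that returns have finite-dimensional approximations. We obtain both properties for a single operator on finitely many atoms. It is a $\gamma$-contraction, its fixed point is within $\epsilon$ of the law of the normalized return, and its size has a bound that does not depend on $\gamma$. If the reward set has metric entropy of order $\epsilon^{-\alpha}$, the logarithm of the size is $O(\epsilon^{-\alpha}\log^{1+\alpha}(1/\epsilon))$, while every continuous representation needs $\Omega(\epsilon^{-\alpha})$. The same number of memory states suffices to nearly maximize any Wasserstein-Lipschitz utility over all history-dependent policies. For rewards in $\R^d$, $d\ge2$, we determine the optimal number of atoms up to a constant factor.
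\end{abstract}

\section{Introduction}
\label{s:intro}

The outcome of a sequential decision may be a vector, a curve or an image, and a policy may be judged by more than its average outcome. Distributional reinforcement learning addresses such problems by computing the law of the discounted return. It rests on the fact that the distributional Bellman operator is a $\gamma$-contraction in the maximal Wasserstein distance. This was shown for scalar rewards in \cite{bdm}, for Euclidean rewards in \cite{zhang}, and for rewards in a separable Banach space by Lee and Kosorok \cite[Theorem 4.3]{lk}. The last authors also proved that tight, uniformly integrable returns can be approximated through some finite-dimensional space \cite[Theorem 3.2]{lk}.

Their two theorems concern different objects. The contraction acts on laws that cannot be stored. The approximation is applied to the true return, which is unknown, and it has no size bound. Their algorithm connects the two by rounding to the nearest atom after each backup, but rounding destroys the contraction and its errors accumulate. With $H=1/(1-\gamma)$, rounding to a net of mesh $\zeta$ gives an error bound of $H\zeta$ for the normalized return. The factor $H$ reflects a real effect: on a $\zeta$-separated net, an atom does not move unless the reward is at distance at least $H\zeta/2$ from it. For a reward set of metric entropy $u^{-\alpha}$ at scale $u$, this approach uses $\exp(\Theta((H/\epsilon)^\alpha))$ atoms.

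Better guarantees are available in finite dimension. For scalar rewards, the categorical projection preserves contraction \cite{row18}, and accuracy $\epsilon$ is attained with $O(\epsilon^{-2})$ atoms \cite{row24} or $O(\epsilon^{-1})$ moments \cite{bgc}. The work closest to ours is that of Wiltzer et al.\ \cite{wiltzer}, who construct contractive categorical operators in $\R^d$. Their error bounds are in maximum mean discrepancy and grow with $H$. Further contraction criteria for kernel and sliced distances appear in \cite{dt1,dt2}. Mohammadi et al.\ \cite{mzz} pass from a kernel residual to Wasserstein error for Euclidean returns with Sobolev regularity. We know of no earlier finite contractive operator with a Wasserstein guarantee for general Banach-valued rewards.

We construct such an operator in every separable Banach space, with no regularity assumption on the return law. In the situation above it has $\exp(\widetilde O(\epsilon^{-\alpha}))$ atoms for every $H$, and the exponent $\alpha$ is optimal. The construction also applies to utility maximization, which motivates \cite{lk} but is not covered by a contraction theorem for a fixed policy. There it replaces the continuous accumulated reward used in stock-augmented dynamic programming \cite{pires} by a finite memory.

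Several ingredients are borrowed. Replacing an average by a random subsample is Maurey's method \cite{pisier}. Merging summaries along a tree, also after subsampling, is standard for data streams \cite{bs,dgim,mergeable}. We combine these with random resets, which make the resulting operator contract at rate $\gamma$. Our Euclidean lower bound is related to the finite-memory bound of Leighton and Rivest for a coin \cite{lr}. Its analytic step adapts an idea from Allard's constancy lemma \cite{allard} and the work of De Philippis and Rindler \cite{dpr}.

Section~\ref{s:setting} fixes the notation. Section~\ref{s:method} states the theorems and describes the algorithm. Section~\ref{s:theory} contains the proofs, and Section~\ref{s:discussion} discusses limitations.

\section{Setting}
\label{s:setting}

Let $(\B,\|\cdot\|)$ be a real separable Banach space, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. A stationary policy turns a Markov decision process into a \emph{reward process}. This is a kernel $P(dr,ds'\mid s)$ for the reward and next state on a measurable space $\mathbb S$, whose points may be state--action pairs. We write $\eta(s)$ for the law, given $S_0=s$, of the normalized return
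\[
Z=(1-\gamma)\sum_{t\ge0}\gamma^tR_t .
\]
Errors for the unnormalized return are $H$ times larger. The $1$-Wasserstein distance is denoted by $W_1$ for the norm of $\B$, and by $W_\rho$ for another metric $\rho$.

\begin{assumption}
\label{a:K}
The rewards lie in a compact convex set $K\subset\B$ of diameter $1$.
\end{assumption}

This assumption is in force throughout, except in Remark~\ref{r:unbounded}, which treats the unbounded rewards allowed in \cite{lk}. After a translation, $0\in K$. Let $N(u)$ be the least number of closed balls of radius $u$, centered in $K$, that cover $K$. The \emph{metric entropy} is $\En(u)=\log N(u)$. Since $K$ contains a unit segment, $N(u)\ge1/(2u)$.

A \emph{categorical scheme} of size $M$ consists of a set $\X$ with $M$ elements, atoms $z(x)\in\B$ for $x\in\X$, and Markov matrices $Q_r$ on $\X$ that depend measurably on $r\in K$. The scheme is chosen without reference to the reward process. Given a process, it acts on measurable maps $\mu$ from $\mathbb S$ to probability vectors on $\X$ by
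\[
(\Th\mu)(s)=\int\mu(s')Q_r\,P(dr,ds'\mid s).
\]
The categorical backup of \cite{bdm} has this form. So does Algorithm 1 of \cite{lk} when its sample averages are replaced by expectations. We call a scheme
\begin{enumerate}
\item[(i)] \emph{$\epsilon$-accurate} if, for every reward process, $\Th$ has a fixed point $\mu^*$ with
\[
\sup_sW_1\big(z_\#\mu^*(s),\eta(s)\big)\le\epsilon,
\]
where $z_\#$ denotes the image measure;
\item[(ii)] \emph{contractive} if $\X$ carries a metric $\rho$ such that, for all $x,x',r$,
\[
\|z(x)-z(x')\|\le\rho(x,x'),\qquad
W_\rho\big(Q_r(x,\cdot),Q_r(x',\cdot)\big)\le\gamma\rho(x,x').
\]
\end{enumerate}
The exact Bellman operator corresponds to the infinite set $\X=\B$, the norm metric, and the update $x\mapsto\gamma x+(1-\gamma)r$.

\section{Method}
\label{s:method}

\subsection{Finite approximation of the Bellman operator}

For $\epsilon\in(0,1]$, set
\begin{equation}
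\label{e:m}
\delta=\epsilon/15,\qquad
m=\begin{cases}\delta^{-3}&\text{if $\B$ is a Hilbert space,}\\
\delta^{-3}\En(\delta)&\text{otherwise.}\end{cases}
\end{equation}
The letter $C$ denotes absolute constants unless stated otherwise. The following is our main result. It is proved in Sections~\ref{s:contraction} and~\ref{s:approx}.

\begin{theorem}
\label{t:main}
For every $\gamma\in(0,1)$, $\epsilon\in(0,1]$ and integer $J\ge1$, there is a contractive, $\epsilon$-accurate scheme whose size satisfies
\begin{equation}
\label{e:size}
\log M\le C\,J\,m^{1/J}\,\En(\delta/J).
\end{equation}
In particular, $\log M\le CJ\En(\delta/J)$ for $J=\lceil\log m\rceil$. For every reward process and all $\mu,\mu'$,
\begin{equation}
\label{e:contract}
\sup_sW_\rho\big(\Th\mu(s),\Th\mu'(s)\big)\le\gamma\sup_sW_\rho\big(\mu(s),\mu'(s)\big),
\end{equation}
and $\sup_sW_1(z_\#\Th^k\mu(s),\eta(s))\le2\epsilon$ for all $k\ge CH\log(1/\delta)$.
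\end{theorem}

The entropy in \eqref{e:size} cannot be avoided, even by methods that store moments, kernel features or other continuous statistics in place of probabilities.

\begin{theorem}
\label{t:lower}
Every $\epsilon$-accurate scheme has $\log M\ge\En(2\epsilon)$. Moreover, let $\Phi$ be a $W_1$-continuous map from laws on $K$ to $\R^k$. If some map $\Psi$ satisfies $W_1(\Psi(\Phi(\eta)),\eta)\le\epsilon$ for every return law $\eta$, then $\log(k+1)\ge\En(2\epsilon)$.
\end{theorem}

\begin{example}
Suppose $\En(u)\asymp u^{-\alpha}$ as $u\to0$. This holds with $\alpha=3/\nu$ for a ball of $\nu$-H\"older images on $[0,1]^3$ in the supremum norm \cite{kt}. The least size $M^*$ of a contractive, $\epsilon$-accurate scheme then satisfies, as $\epsilon\to0$ and uniformly in $\gamma$,
\[
\epsilon^{-\alpha}\lesssim\log M^*\lesssim\epsilon^{-\alpha}\log^{1+\alpha}(1/\epsilon).
\]
\end{example}

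\begin{example}
\label{ex:hilbert}
Let $K$ be the convex hull of $D$ reward vectors in a Hilbert space. By Maurey's argument, each point of $K$ is within $k^{-1/2}$ of an average of $k$ of these vectors. Hence $\En(u)\le\lceil u^{-2}\rceil\log D$, and
\[
M\le D^{\,C\epsilon^{-2}\log^3(2/\epsilon)} .
\]
For fixed $\epsilon$ this is polynomial in $D$, whatever the dimension and the horizon.
\end{example}

We next allow the policy to vary. A policy \emph{with $M$ memory states} draws its action from a distribution determined by the current state and an $M$-valued variable. That variable is updated, possibly at random, after each reward.

\begin{theorem}
\label{t:control}
Consider a Markov decision process with finite state and action spaces $\mathbb S,\mathbb A$ and a fixed initial state. For $\epsilon$ and $J$ as above, there are an integer $M$ satisfying \eqref{e:size} and a polytope $\mathcal P$ of laws on a finite subset of $K$ such that:
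\begin{enumerate}
\item[(i)] $\mathcal P$ is a linear image of a set defined by at most $|\mathbb S|M$ linear equations in at most $|\mathbb S||\mathbb A|M$ nonnegative variables;
\item[(ii)] the return law of every randomized history-dependent policy is within $\epsilon$ of $\mathcal P$ in $W_1$;
\item[(iii)] each element of $\mathcal P$ is within $\epsilon$ of the return law of an explicit policy with $M$ memory states.
\end{enumerate}
Consequently, if a utility $\phi$ is $1$-Lipschitz for $W_1$, maximizing it over $\mathcal P$ yields a policy that is $2\epsilon$-optimal among all policies.
\end{theorem}

For an expected utility $Ef(Z)$ this maximization is a linear program. In Example~\ref{ex:hilbert} the program has polynomial size for each fixed $\epsilon$.

In finite dimension we can find the optimal size itself, and not only its logarithm. For long horizons it is of the order of the square of the covering number.

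\begin{theorem}
\label{t:euclid}
Let $\B=\R^d$ with the Euclidean norm, $d\ge2$, and let $K$ have nonempty interior. For $\gamma\in(0,1)$ and $\epsilon\in(0,1]$, the least size of an $\epsilon$-accurate scheme is
\[
\Theta\bigg(\Big(\frac{\min\{\sqrt H,\,1/\epsilon\}}{\epsilon}\Big)^{d}\bigg),
\]
with constants depending only on $K$. A contractive scheme attains this order.
\end{theorem}

\subsection{Algorithm based on merging and random resets}
\label{s:algo}

With $\delta$ and $m$ as in \eqref{e:m}, define
\begin{gather*}
h=\max\{1-\gamma,\;1/(\delta m)\},\qquad \beta=1-h,\qquad p=(1-\gamma)/h,\\
b=\lceil m^{1/J}\rceil,\qquad n=b^J,\qquad
L=\lceil\log_{3/2}(1/\delta)\rceil,\qquad\zeta=\delta/J .
\end{gather*}
The algorithm keeps a fraction $p$ of the rewards and discounts these at rate $\beta$. Note that $b\ge2$ and
\begin{equation}
\label{e:tail}
\beta^n\le e^{-hm}\le e^{-1/\delta}\le\delta .
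\end{equation}
Fix a $\zeta$-net of $K$ consisting of $N(\zeta)$ points of $K$. Let $q$ map each point of $\B$ to a nearest net point, with ties broken in a fixed order.

A \emph{record} is a pair $(\ell,y)$ of a length $\ell\in\{1,\dots,n\}$ and a net point $y$. It stands for $\ell$ consecutive copies of $y$. A list of records thus stands for a finite sequence $y_0,y_1,\dots$, and its \emph{value} is $h\sum_i\beta^iy_i\in K$. To \emph{merge} consecutive records that occupy an interval $I$ of positions, replace them by the record
\[
\bigg(|I|,\;q\Big(\frac{\sum_{i\in I}\beta^iy_i}{\sum_{i\in I}\beta^i}\Big)\bigg).
\]
This record is unchanged if $I$ is shifted. The weighted average lies in $K$, so
\begin{equation}
\label{e:merge}
\text{a merge on $I$ changes the value by at most }\ \zeta h\sum_{i\in I}\beta^i .
\end{equation}

An element $x\in\X$ consists of two lists, a \emph{buffer} and an \emph{archive}. The buffer holds at most $b-1$ records of each of the lengths $1,b,\dots,b^{J-1}$, in nondecreasing order of length. The archive holds at most $L$ records. The atom $z(x)$ is the value of the buffer followed by the archive. The row $Q_r(x,\cdot)$ is the law of the outcome of the following steps.

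\medskip\noindent\textbf{Algorithm 1} (backup of $x$ with reward $r$).
\begin{enumerate}
\item With probability $1-p$, return $x$ unchanged. Otherwise \emph{accept} $r$ and continue.
\item Put $(1,q(r))$ at the front of the buffer. While the buffer has $b$ records of equal length, merge them.
\item Toss a coin that shows heads with probability $1-\beta^2$.
\item If it shows heads, or if the buffer is a single record of length $n$, \emph{flush}: merge the whole buffer, move the result to the front of the archive, and keep only the first $L$ archived records. The buffer is now empty.
\end{enumerate}
Each row of $Q_r$ has at most three nonzero entries.

\section{Theory}
\label{s:theory}

\subsection{Contraction Property of the Finite Operator}
\label{s:contraction}

We first reduce accuracy to a statement about deterministic reward sequences. Given $x_0\in\X$ and $r_0,r_1,\ldots\in K$, let $X^T$ have law $(Q_{r_{T-1}}\cdots Q_{r_0})(x_0,\cdot)$. Thus $r_0$ is read last.

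\begin{lemma}
\label{l:reduce}
Every contractive scheme satisfies \eqref{e:contract}. Suppose also that, for some $x_0$ and every sequence $(r_t)$ in $K$,
\begin{equation}
\label{e:path}
\limsup_{T\to\infty}E\Big\|z(X^T)-(1-\gamma)\sum_{t\ge0}\gamma^tr_t\Big\|\le\epsilon .
\end{equation}
Then the scheme is $\epsilon$-accurate, and for all $\mu$ and $k$,
\[
\sup_sW_1\big(z_\#\Th^k\mu(s),\eta(s)\big)\le\epsilon+\gamma^k\diam(\X,\rho).
\]
\end{lemma}

\begin{proof}
If $f$ is $1$-Lipschitz for $\rho$, then $Q_rf$ is $\gamma$-Lipschitz. Integrating against $P(dr,ds'\mid s)$ and using Kantorovich--Rubinstein duality gives \eqref{e:contract}, as in \cite{lk}. The measurable maps $\mu$ form a complete space, so there is a unique fixed point $\mu^*$. Since $z$ is $1$-Lipschitz,
\[
W_1\big(z_\#\Th^k\mu(s),z_\#\mu^*(s)\big)\le\gamma^k\diam(\X,\rho).
\]
Let $\mu_0$ assign the point mass at $x_0$ to every state. Then $\Th^T\mu_0(s)$ is the law of $X^T$ when the rewards are first drawn from the process started at $s$. This couples $z(X^T)$ with $Z$. Condition on the rewards, and apply \eqref{e:path} and the reverse Fatou lemma to the bounded errors. We obtain $W_1(z_\#\mu^*(s),\eta(s))\le\epsilon$.
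\end{proof}

\begin{lemma}
\label{l:contract}
The scheme of Section~\ref{s:algo} is contractive, with $\diam(\X,\rho)\le(3/\gamma)^L$.
\end{lemma}

\begin{proof}
Regard $x$ as a word with positions $0,\dots,L$. Position $0$ holds the entire buffer, and position $j\ge1$ holds the $j$th archived record or a blank. For $x\ne x'$, let $j(x,x')$ be the first position where they differ, and put
\[
\rho(x,x')=(1+1/\beta)^{L-j(x,x')} .
\]
This is an ultrametric. Its nonzero values are at least $1=\diam K$, so it dominates the distance between atoms. Either $\beta=\gamma$ or $\beta\ge1-\delta^2$. In both cases $1+1/\beta\le3/\gamma$, which bounds the diameter.

Run Algorithm 1 from $x$ and $x'$ with the same reward and the same random choices, and suppose the reward is accepted. If $j\ge1$, the buffers agree, so both runs flush the same record or neither flushes. A flush raises $j$ by one or makes the states equal, and otherwise $j$ is unchanged. If $j=0$, the distance is already maximal, and heads empties both buffers.

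In all cases, therefore, $\rho$ does not increase, and heads divides it by at least $1+1/\beta$. Given acceptance, its expectation is multiplied by at most
\[
\beta^2+(1-\beta^2)\frac{\beta}{1+\beta}=\beta .
\]
Including Step 1, the factor is at most $1-p+p\beta=\gamma$.
\end{proof}

\subsection{Approximation Error in Banach Space}
\label{s:approx}

The next lemma bounds the error caused by Step 1. Sample averages have no uniform rate of convergence in a general Banach space. Here both averages lie in $K$, so finitely many linear functionals suffice to compare them. We allow the rewards to depend on earlier acceptances, as required in Section~\ref{s:control}.

\begin{lemma}
\label{l:thin}
Let $R_t$ be $K$-valued random variables. Let each $\xi_t$ be Bernoulli$(p)$ and independent of $(R_0,\dots,R_t,\xi_0,\dots,\xi_{t-1})$. Put $w_t=\beta^{\xi_0+\dots+\xi_{t-1}}$ and $Z'=h\sum_{t\ge0}\xi_tw_tR_t$. Then $E\|Z'-Z\|\le10\delta$.
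\end{lemma}

\begin{proof}
If $p=1$, then $Z'=Z$. Otherwise $h=1/(\delta m)\le\delta^2$. The weights $h\xi_tw_t=w_t-w_{t+1}$ sum to one almost surely, so $Z'\in K$. Using $ph=1-\gamma$, write $Z'-Z=U+V$ with
\[
U=h\sum_t(\xi_t-p)w_tR_t,\qquad V=(1-\gamma)\sum_t(w_t-\gamma^t)R_t .
\]
We have $Ew_t^2\le Ew_t=\gamma^t$. Both series therefore converge absolutely almost surely, and $\Lambda=\sum_tw_t^2$ satisfies $E\Lambda\le1/(ph)$.

The recursion $w_{t+1}=\gamma w_t-h(\xi_t-p)w_t$ gives
$\operatorname{Var}w_{t+1}\le\gamma^2\operatorname{Var}w_t+h^2p\gamma^t$.
By induction, $\operatorname{Var}w_t\le h(1-\gamma)t\gamma^{t-1}$. The Cauchy--Schwarz inequality yields $\sum_{t\ge1}\sqrt t\,\gamma^{(t-1)/2}\le(1-\sqrt\gamma)^{-3/2}$. Hence
\[
E\|V\|\le\sqrt h\,(1+\sqrt\gamma)^{3/2}\le3\delta .
\]
In a Hilbert space the terms of $U$ are orthogonal in $L^2$. Then $E\|U\|^2\le h^2pE\Lambda\le\delta^2$, which finishes that case.

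In the other case $h=\delta^2/\En(\delta)$. Take a $\delta$-net of $K$ with $N(\delta)$ points. For each ordered pair $y,y'$ of its points, choose a functional $f$ of norm one with $f(y-y')=\|y-y'\|$. The resulting set $F$ satisfies $\log|F|\le2\En(\delta)$. Since $Z,Z'\in K$,
\begin{equation}
\label{e:norming}
\|Z'-Z\|\le4\delta+\max_{f\in F}f(Z'-Z)\le4\delta+\max_{f\in F}f(U)+\|V\| .
\end{equation}
For $|a|\le1$ we have $Ee^{a(\xi_t-p)}\le e^{p(e^a-1-a)}\le e^{pa^2}$. Apply this conditionally, for each $t$, with $a=\delta w_tf(R_t)$. Together with Fatou's lemma it gives
\[
E\exp\Big(\frac\delta hf(U)-p\delta^2\Lambda\Big)\le1 .
\]
Summing over $F$ and using Jensen's inequality,
\[
\frac\delta hE\max_{f\in F}f(U)\le2\En(\delta)+p\delta^2E\Lambda\le\frac{3\delta^2}h .
\]
The expectation of \eqref{e:norming} is thus at most $4\delta+3\delta+3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
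We verify \eqref{e:path} with $x_0$ consisting of two empty lists. Fix $(r_t)$, and draw independent acceptance indicators $\xi_t$ for all $t\ge0$. Let $u_0,u_1,\dots$ be the accepted rewards in increasing order of $t$, so that $Z'=h\sum_i\beta^iu_i$. Attach to each $u_i$ an independent coin for Step 3. The algorithm reads $u_{k-1},\dots,u_0$, where $k=\xi_0+\dots+\xi_{T-1}$.

The records of $X^T$ occupy positions $0,\dots,\tau-1$ for some $\tau\le k$, and they were formed from $u_0,\dots,u_{\tau-1}$ alone. Because merges are shift invariant, we may regard each one as performed at its final positions. A position is rounded once on insertion, at most $J$ times by the merges of Step 2, and at most once in Step 4. Summing \eqref{e:merge} and adding the omitted tail,
\[
\|z(X^T)-Z'\|\le(J+2)\zeta+\beta^\tau\le3\delta+\beta^\tau .
\]

There are three cases for $\tau$. If no record was deleted, then $\tau=k$. If some archived record has length $n$, then $\tau\ge n$. Otherwise the archive holds $L$ records, each flushed on heads, so the first $\tau$ coins include at least $L$ heads. In that case $\tau\ge G_1+\dots+G_L$, where the $G_i$ are the successive waiting times for heads. These are independent, and
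\[
E\beta^{G_i}=\frac{\beta(1-\beta^2)}{1-\beta^3}=\frac{\beta+\beta^2}{1+\beta+\beta^2}\le\frac23 .
\]
With $E\beta^k=\gamma^T$ and \eqref{e:tail}, we get $E\beta^\tau\le\gamma^T+\beta^n+(2/3)^L\le\gamma^T+2\delta$. By Lemma~\ref{l:thin}, the left side of \eqref{e:path} is at most $3\delta+2\delta+10\delta=\epsilon$.

Lemmas~\ref{l:reduce} and~\ref{l:contract} now give contraction and accuracy. The additional error after $k$ iterations is at most $3^L\gamma^{k-L}$, which is below $\epsilon$ once $k\ge CH\log(1/\delta)$.

It remains to count the states. The buffer has $J(b-1)$ slots of prescribed lengths, each empty or holding a net point. Therefore
\[
M\le\big(1+N(\zeta)\big)^{J(b-1)}\big(1+nN(\zeta)\big)^L,
\qquad
\log M\le2(Jb+L)\En(\zeta)+LJ\log b .
\]
In the first term use $L\le C\log m\le CJb$, and in the second use $L\le C\En(\zeta)$. Since $b\le2m^{1/J}$, this proves \eqref{e:size}.
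\end{proof}

\begin{remark}
\label{r:unbounded}
Algorithm 1 sees a reward only through $q(r)$, and $\|r-q(r)\|\le\dist(r,K)+\zeta$. For rewards anywhere in $\B$ it is therefore still a $\gamma$-contraction. Applying Theorem~\ref{t:main} to the rewards $q(R_t)$ bounds the error of its fixed point by
\[
2\epsilon+\sup_sE[\dist(R_0,K)\mid S_0=s].
\]
This covers Assumptions 1 and 2 of \cite{lk}, which say that the returns are uniformly integrable and uniformly tight over the starting points $s$. Indeed, closed convex hulls of compact sets are compact. For every $a>0$ those assumptions thus give a compact convex $K_0\ni0$ with $E\dist(Z,K_0)\le E[\|Z\|1\{Z\notin K_0\}]\le a$ from every starting point. Now $R_0=H(Z-\gamma Z_1)$, where $Z_1$ is the return from time $1$. So $K=H(K_0-\gamma K_0)$ satisfies $E\dist(R_0,K)\le2Ha$. Choose $a$ small, rescale $K$, and then choose $\epsilon$ small. This yields a finite contraction of any prescribed accuracy.
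\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $y_1,\dots,y_D$ be a maximal subset of $K$ with pairwise distances greater than $2\epsilon$. By maximality, $D\ge N(2\epsilon)$. The process with constant reward $y_i$ has return $y_i$, so an accurate scheme has an atom within $\epsilon$ of $y_i$. These atoms are distinct, and $M\ge D$.

For the second claim we use the antipodal argument of \cite{dhm}. Every law on $\{y_1,\dots,y_D\}$ is a return law, obtained by drawing one reward and repeating it forever. The set $\{v\in\R^D:\sum_iv_i=0,\ \sum_i|v_i|=2\}$ is a sphere of dimension $D-2$. The positive and negative parts $v_\pm$ of its elements are laws with disjoint supports, so $W_1(v_+,v_-)>2\epsilon$. If $k\le D-2$, the Borsuk--Ulam theorem applied to $v\mapsto\Phi(v_+)$ gives a $v$ with $\Phi(v_+)=\Phi(v_-)$. Then $\Psi$ cannot be within $\epsilon$ of both laws. Hence $k+1\ge D$.
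\end{proof}

\subsection{Optimal Policy Search}
\label{s:control}

\begin{proof}[Proof of Theorem~\ref{t:control}]
The memory is a buffer that runs forward in time and starts empty. After $R_t$ is observed, accept it with probability $p$. On acceptance, append $(1,q(R_t))$ at the \emph{back}, and merge whenever $b$ records have equal length. After $n$ acceptances a single record remains. The memory is then \emph{terminal} and no longer changes. Let $\widehat Z$ be its value. The number of memory states is at most $M=(1+N(\zeta))^{J(b-1)}+N(\zeta)$, which satisfies \eqref{e:size}.

By \eqref{e:merge} and \eqref{e:tail}, $\|\widehat Z-Z'\|\le(J+1)\zeta+\beta^n\le3\delta$. Lemma~\ref{l:thin} applies under every policy, including those that consult the memory. For all policies, then,
\begin{equation}
\label{e:allpolicies}
E\|\widehat Z-Z\|\le13\delta\le\epsilon .
\end{equation}

We finish with the standard occupation measure argument \cite{altman}. The pairs $y=(\text{state},\text{memory})$ form a finite decision process with a kernel $\widetilde P$ and an initial point $y_0$. Stop it when the memory becomes terminal. From any point and under any policy, this takes expected time at most $n/p$. The expected numbers $o(y,a)$ of uses of action $a$ at nonterminal $y$ satisfy
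\begin{equation}
\label{e:flow}
\sum_ao(y',a)=1\{y'=y_0\}+\sum_{y,a}o(y,a)\widetilde P(y'\mid y,a)
\quad\text{for all nonterminal }y'.
\end{equation}
For terminal $y'$, the last sum is the probability of stopping at $y'$. The law of $\widehat Z$ is thus a linear function of $o$.

Conversely, let $o\ge0$ solve \eqref{e:flow}. At $y$, choose $a$ with probability proportional to $o(y,a)$. Use a fixed action if $y$ is terminal or all these numbers vanish. The transition matrix of this policy on nonterminal points has spectral radius less than one. Its expected visit counts and the numbers $\sum_ao(y,a)$ solve the same nonsingular linear system, so this policy has occupation measure $o$. In particular, the nonnegative solutions of \eqref{e:flow} form a bounded set.

Let $\mathcal P$ be the corresponding set of laws of $\widehat Z$. Then (i) holds by construction, and (ii) and (iii) follow from \eqref{e:allpolicies}. Each of (ii) and (iii) changes a $1$-Lipschitz utility by at most $\epsilon$, which gives the last claim.
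\end{proof}

\subsection{Sharp Hypercube Bounds}
\label{s:euclid}

In this section $|\cdot|$ is the Euclidean norm, and constants may depend on $d$. The lower bound in Theorem~\ref{t:euclid} rests on the next lemma. It says that a finite memory can track an autoregression to constant accuracy only if it has enough states to resolve single steps.

\begin{lemma}
\label{l:spread}
There are $\kappa,c\in(0,1)$, depending only on $d$, with the following property. Let $(\sigma_t,X_t)_{t\in\mathbb Z}$ be stationary, with $X_t$ in a finite set. Assume that $\sigma_t$ is uniform on $\{-1,1\}^d$ and independent of the past. Assume also that the law of $X_t$, given the past and $\sigma_t$, depends only on $(X_{t-1},\sigma_t)$. For $\beta\in(0,1)$ put
\[
\omega=\sqrt{1-\beta^2},\qquad V_t=\omega\sum_{i\ge0}\beta^i\sigma_{t-i},\qquad Y_t=E[V_t\mid X_t].
\]
If $E|V_0-Y_0|^2\le\kappa$, then every set $G$ with $\Pr(X_0\notin G)\le\kappa$ has at least $c\,\omega^{-d}$ elements.
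\end{lemma}

\begin{proof}
We choose $\kappa$ at the end. Until then, no constant depends on it. Put $\lambda=\omega/\kappa$. If $\lambda>1$, then $\#G\ge1\ge\kappa^d\omega^{-d}$, so assume $\lambda\le1$.

\emph{Step 1: the one-step error.} Let $U=\beta Y_0+\omega\sigma_1$ and $D=U-Y_1$. Given $X_0$, the pair $(\sigma_1,X_1)$ is independent of $V_0$. Thus $V_1-U=\beta(V_0-Y_0)$ has mean zero given $(X_0,\sigma_1,X_1)$. It follows that $E[D\mid X_1]=0$, and that the two terms of $V_1-Y_1=\beta(V_0-Y_0)+D$ are orthogonal. By stationarity,
\begin{equation}
\label{e:onestep}
E|D|^2=\omega^2E|V_0-Y_0|^2\le\kappa\omega^2 .
\end{equation}
Also $E|Y_0|^2\le E|V_0|^2=d$.

\emph{Step 2: an elliptic equation.} Fix a smooth probability density supported in the unit ball, and let $\psi$ be its rescaling to the ball of radius $\lambda$. Put $u(x)=E\psi(x-\beta Y_0)$. Expand $\psi(x-U)$ to second order in $U$, once about $\beta Y_0$ and once about $Y_1$. Both linear terms have mean zero, so
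\[
E\psi(x-U)-u(x)=\omega^2\sum_{i,j}\partial_i\partial_jA_{ij},\qquad
E\psi(x-U)-E\psi(x-Y_1)=\sum_{i,j}\partial_i\partial_jB_{ij},
\]
where
\begin{align*}
A_{ij}(x)&=E\int_0^1(1-t)\,\sigma_{1,i}\sigma_{1,j}\,\psi(x-\beta Y_0-t\omega\sigma_1)\,dt,\\
B_{ij}(x)&=E\int_0^1(1-t)\,D_iD_j\,\psi(x-Y_1-tD)\,dt .
\end{align*}
Since $\sigma_1$ is independent of $Y_0$ and has identity covariance,
\[
\|2A_{ij}-1\{i=j\}u\|_1\le C\omega\|\nabla\psi\|_1\le C\omega/\lambda=C\kappa .
\]
By \eqref{e:onestep}, $\|B_{ij}\|_1\le\kappa\omega^2$. Finally, $Y_1$ has the law of $Y_0$, so
\[
E\psi(x-Y_1)-u(x)=-\operatorname{div}\int_\beta^1E[Y_0\,\psi(x-tY_0)]\,dt .
\]
The vector field on the right has $L^1$ norm at most $(1-\beta)\sqrt d\le\omega^2\sqrt d$. Combining the three identities and dividing by $\omega^2/2$ gives
\begin{equation}
\label{e:pde}
\Delta u=\operatorname{div}v+\sum_{i,j}\partial_i\partial_je_{ij},\qquad
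\|v\|_1\le2\sqrt d,\qquad\sum_{i,j}\|e_{ij}\|_1\le C\kappa .
\end{equation}
All these functions are smooth and compactly supported, because $X_t$ takes finitely many values.

\emph{Step 3: $u$ is spread over a set of fixed volume.} Let $\Gamma$ be the fundamental solution of $\Delta$. Convolving \eqref{e:pde} with $\Gamma$ gives $u=g+f$, where
\[
g=\sum_i\partial_i\Gamma*v_i,\qquad f=\sum_{i,j}\Gamma*\partial_i\partial_je_{ij}.
\]
Let $\Omega$ be the centered ball of radius $2\sqrt d+2$. Fix a smooth $\chi:\R^d\to[0,1]$ that is supported in $\Omega$ and equals one on the centered ball of radius $2\sqrt d+1$. Chebyshev's inequality gives $\int\chi u\ge3/4$. The functions $\Gamma*\partial_i\partial_j\chi$ are bounded, so
\[
\Big|\int\chi f\Big|=\Big|\sum_{i,j}\int e_{ij}\,(\Gamma*\partial_i\partial_j\chi)\Big|\le C\kappa .
\]
For small $\kappa$ we conclude that $\int\chi g\ge1/2$.

Let $a=2d/(2d-1)$. Since $|\nabla\Gamma(x)|=C|x|^{1-d}$ and $(d-1)a<d$, all translates of $\nabla\Gamma$ are uniformly bounded in $L^a(\Omega)$. Minkowski's inequality gives $\|g\|_{L^a(\Omega)}\le C$. Put $c_1=1/(8\operatorname{vol}\Omega)$ and $\Omega_1=\{x\in\Omega:g(x)>2c_1\}$. By H\"older's inequality,
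\[
\tfrac12\le\int\chi g\le\tfrac14+C(\operatorname{vol}\Omega_1)^{1-1/a},
\]
so $\operatorname{vol}\Omega_1\ge c_2$ for a constant $c_2>0$.

The operators $e\mapsto\Gamma*\partial_i\partial_je$ are, up to sign, second-order Riesz transforms. They satisfy the Calder\'on--Zygmund estimate $\operatorname{vol}\{|\Gamma*\partial_i\partial_je|>t\}\le C\|e\|_1/t$ for all $t>0$ \cite[Chapters II--III]{stein}. Hence $\operatorname{vol}\{|f|>c_1\}\le C\kappa$, and $\operatorname{vol}\{u>c_1\}\ge c_2-C\kappa$.

\emph{Step 4: counting.} Let $O$ be the union of the closed balls of radius $\lambda$ about the values taken by $\beta Y_0$ on the event $\{X_0\in G\}$. The integral of $u$ outside $O$ is at most $\kappa$, so $\operatorname{vol}(\{u>c_1\}\setminus O)\le\kappa/c_1$. Now fix $\kappa$ so small that these estimates give $\operatorname{vol}O\ge c_2/2$. Since $\operatorname{vol}O\le C(\omega/\kappa)^d\,\#G$, the lemma follows.
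\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:euclid}]
\emph{Upper bound.} We apply the categorical projection of \cite{bdm} in each coordinate. Translate $K$ into $[0,1]^d$, and let $\X$ be the grid in this cube with spacing $g$, where
\[
1/g=\big\lceil\min\{\sqrt{dH}/\epsilon,\;d/\epsilon^2\}\big\rceil .
\]
Given $x$ and $r$, let $y=\gamma x+(1-\gamma)r$. Replace $y_i$ by $g\lfloor y_i/g+U_i\rfloor$, with independent $U_i$ uniform on $[0,1)$. This rounding is monotone and unbiased. Using the same $U_i$ for two starting points therefore multiplies their expected $\ell_1$ distance by exactly $\gamma$, and the scheme is contractive.

The rounding variance in coordinate $i$ is at most $g$ times the distance from $y_i$ to the grid, hence at most $g\min\{g,1/H\}$. The rounding errors are martingale differences. Their discounted sum thus has second moment at most $d\min\{g^2H,g\}\le\epsilon^2$. This proves \eqref{e:path}, and the size $(1+1/g)^d$ has the required order.

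\emph{Lower bound.} After a translation and a dilation, which changes $\epsilon$ by a constant factor, we may assume $K\supset[-2,2]^d$. Let $A$ be a large constant depending on $d$. If $2A^2\epsilon^2\ge1$, the bound $M\ge1$ suffices. Otherwise let $k$ be the least positive integer with $1-\gamma^k\ge2A^2\epsilon^2$, and put
\[
\beta=\gamma^k,\qquad\omega=\sqrt{1-\beta^2},\qquad a=\frac{A\epsilon\,\omega}{1-\beta}\le1 .
\]
If $k\ge2$, then $1-\gamma^k\le2(1-\gamma^{k-1})<4A^2\epsilon^2$. For every $k$ we therefore have
\begin{equation}
\label{e:omega}
\omega^2\le2\max\{1/H,\;4A^2\epsilon^2\}.
\end{equation}

Fix $\theta\in[-1,1]^d$ and an integer $T\ge1$ with $2\sqrt d\,\beta^T\le\epsilon$. Consider the finite reward process whose state is a word $w$ of $T$ vectors from $\{-1,1\}^d$, together with a counter modulo $k$. For $k$ steps it pays $\theta+aw_1$, where $w_1$ is the first letter. It then deletes that letter and appends a uniform one.

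Take an $\epsilon$-accurate scheme, and let $\mu(w)$ be an accurate fixed point evaluated at counter zero. Draw $w$ uniformly and $X$ from $\mu(w)$. By the fixed-point equation, applied $k$ times, the law of $(w,X)$ is invariant under the following move: prepend a uniform letter $\sigma$ to $w$, delete the last letter, and update $X$ by $Q_{\theta+a\sigma}^k$. The two-sided stationary version of this chain gives a process $(\sigma_t,X_t)$ as in Lemma~\ref{l:spread}. Its word at time $0$ is $w=(\sigma_0,\dots,\sigma_{-T+1})$.

Given $w$, the return from $w$ and the point
\[
\theta+a(1-\beta)\sum_{i\ge0}\beta^i\sigma_{-i}=\theta+A\epsilon V_0
\]
lie in a common set of diameter at most $2\sqrt d\,\beta^T\le\epsilon$. Accuracy therefore shows that $W=(z(X_0)-\theta)/(A\epsilon)$ satisfies $E|W-V_0|\le2/A$. As $W$ is a function of $X_0$, conditional Jensen gives $E|V_0-Y_0|\le4/A$. Moreover $E|V_0-Y_0|^4\le16E|V_0|^4\le48d^2$. By H\"older's inequality,
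\[
E|V_0-Y_0|^2\le(4/A)^{2/3}(48d^2)^{1/3}.
\]
For $G_\theta=\{x:|z(x)-\theta|\le A^2\epsilon\}$, Markov's inequality gives
\[
\Pr(X_0\notin G_\theta)\le E|W|/A\le(\sqrt d+2/A)/A .
\]
Choose $A$ so that both bounds are at most $\kappa$. Lemma~\ref{l:spread} then gives $\#G_\theta\ge c\,\omega^{-d}$.

Finally, let $\theta$ range over a grid of spacing $3A^2\epsilon$ in $[-1,1]^d$. This produces at least $(2/(3A^2\epsilon))^d$ disjoint sets $G_\theta$. Thus $M\ge c'(\epsilon\omega)^{-d}$, and \eqref{e:omega} completes the proof.
\end{proof}

\section{Discussion}
\label{s:discussion}

The contraction theorem of \cite{lk} survives discretization in every separable Banach space, with the same modulus $\gamma$. The cost is governed by the metric entropy of the rewards and stays bounded as $\gamma\to1$. The finite operator contracts in a metric that dominates the norm distance between atoms, which is enough for convergence in $W_1$. We do not claim contraction in the norm distance itself.

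Some limitations remain. For polynomial entropy, Theorems~\ref{t:main} and~\ref{t:lower} leave a polylogarithmic gap in $\log M$. The lower bound of Theorem~\ref{t:euclid} concerns categorical schemes, whose updates are linear and positive and whose atoms are shared by all states. It does not apply to moment or particle methods. Our results also treat the transition kernel as given. They apply unchanged to an estimated kernel, but the estimation error must then be added.

\end{document}
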